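\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{palatino}

\newcommand{\x}{\mathbf{x}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{On a Matching-Based Proof that Rigid Patch Configurations are Quasi Connected}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the question of when overlapping patches of a sensor network can be assembled in only one way. Sanyal, Jaiswal and Chaudhury proved that, in a \textit{rigid} configuration of non-degenerate patches in $\R^d$, every two patches are joined by $d+1$ paths of the correspondence graph that share no node. Their proof rests on a variant of Menger's theorem. A later proof goes through graph rigidity theory and requires generic locations. We give a proof in three short steps that invokes no outside result and allows arbitrary locations. The paths are read off as the orbits of a bijection that sends as many nodes as possible to a neighbor. If even one node is not sent to a neighbor, then the bijection exhibits $d$ nodes about which the network can be folded.
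\end{abstract}

\begin{IEEEkeywords}
Sensor networks, registration, rigidity, quasi connectivity, reflection, matching.
\end{IEEEkeywords}

\section{Introduction}

A large sensor network is often localized piece by piece. The nodes are grouped into overlapping \textit{patches}, each patch is localized in a frame of its own, and the frames are then brought into agreement by rigid transforms \cite{CLS2012,CKS2015,SJC2017}. This last step is called \textit{registration}. It can recover the network only if the overlaps leave no freedom, in which case the configuration of patches is called \textit{rigid}.

We fix some notation. The finite set $\cN$ of \textit{nodes} is the disjoint union of the \textit{sensors} $\cS$, whose locations are sought, and the \textit{anchors} $\cA$, whose locations are known. The true location of a node $v$ is $\bar{\x}_v \in \R^d$, where $d \geq 1$. A set of nodes is \textit{non-degenerate} if their true locations affinely span $\R^d$. A \textit{rigid transform} is any isometry of $\R^d$, reflections included.

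\subsection{Earlier Proofs}

Chaudhury, Khoo and Singer \cite{CKS2015} gave a sufficient condition for rigidity, called lateration. The main theorem of Sanyal, Jaiswal and Chaudhury \cite[Theorem II.8]{SJC2017} is a necessary condition that can be checked efficiently: the node-patch incidence graph must be \textit{quasi $(d+1)$-connected}. Their proof starts from a variant of Menger's theorem \cite[Proposition II.7]{SJC2017}, for which the reader is asked to adapt a textbook proof \cite{Diestel2005}. It then sets up an auxiliary registration problem, and passes from uniqueness of the coordinates to uniqueness of the transforms. Finally, it constructs a second solution separately for connectivity $k=0$, $k=1$, and $2 \leq k \leq d$.

A second proof was given by Singh and Chaudhury \cite[Corollary 4.4]{SC2019}. Their deduction takes only a few lines, but it draws on three theorems. The first identifies rigidity with generic global rigidity of the so-called body graph. The second is Hendrickson's connectivity condition for such graphs \cite{Hendrickson1992}. The third turns connectivity of the body graph into disjoint paths between patches. Moreover, the locations are assumed to be generic, so that only part of the original theorem is recovered. Related conditions on the overlaps are studied in \cite{KMC2023}.

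The shortest route that these works suggest for the full theorem is to obtain a small separator from Menger's theorem and reflect one side of it. That route still leaves the construction of the paths to Menger's theorem, whose usual proofs contract edges inductively or reroute a family of paths \cite{Diestel2005}.

\subsection{Contributions}

The contributions are the following.

(i) We prove \cite[Theorem II.8]{SJC2017} in full, directly from the definitions. The proof does not use Menger's theorem, flows, rigidity theory or genericity, and it has no case analysis on the connectivity. The saving comes from using non-degeneracy at the start. It provides an affine basis in each of the two given patches, and a basis has exactly as many nodes as we need paths. The whole system of paths can therefore be encoded by one bijection, which we find by one extremal choice.

(ii) We show that the same argument gives a bound for degenerate patches. This covers networks with fewer than $d+1$ anchors.

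The ingredients are classical. Reflecting one side of a small separator is the argument of Hendrickson \cite{Hendrickson1992}, and a form of it appears in \cite{SJC2017}. Encoding disjoint paths by a bijection is the idea of the linkage lemma of Ingleton and Piff \cite{IP1973}, and of the known reduction of Menger's theorem to bipartite matching (see \cite{Schrijver2003}). The exchange step is the alternating-path argument for the theorems of K\H{o}nig \cite{Konig1931} and Hall \cite{Hall1935}. Our contribution is to join them directly: the set at which the exchange stops is the very set to be reflected. None of these results is assumed below.

\subsection{Organization}

Section \ref{RP} states the theorem. Sections \ref{Refl} and \ref{Match} contain the entire proof, and Section \ref{Concl} concludes. The extension to degenerate patches is proved in the supplementary section.

\section{The Rigidity Problem}
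\label{RP}

We work in the setting of \cite{SJC2017}. The patches are subsets $\cC_1,\ldots,\cC_M$ of $\cN$, together with the anchor patch $\cC_{M+1}=\cA$, which is omitted if there are no anchors. For $1 \leq i \leq M$, each sensor $k \in \cC_i$ has a known local coordinate $\x_{k,i}$. The data are exact, meaning that there are rigid transforms $\cR_1,\ldots,\cR_M$ with
\begin{equation}
\label{truth}
\bar{\x}_k = \cR_i(\x_{k,i}) \quad (k \in \cC_i \cap \cS), \qquad
\bar{\x}_l = \cR_i(\bar{\x}_l) \quad (l \in \cC_i \cap \cA).
\end{equation}
A \textit{configuration} consists of the patches and their local coordinates.

\begin{problem}[Registration]
\label{reg}
With $\x_l=\bar{\x}_l$ held fixed for $l \in \cA$, find points $\x_k$ for $k \in \cS$ and rigid transforms $\cQ_1,\ldots,\cQ_M$ satisfying
\begin{equation*}
\x_k = \cQ_i(\x_{k,i}) \quad (k \in \cC_i \cap \cS), \qquad
\x_l = \cQ_i(\bar{\x}_l) \quad (l \in \cC_i \cap \cA).
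\end{equation*}
\end{problem}

\begin{definition}[Rigidity]
The configuration is rigid if, for every solution of Problem \ref{reg}, some rigid transform $\cR$ satisfies $\x_v=\cR(\bar{\x}_v)$ for all $v \in \cN$.
\end{definition}

\begin{assumption}[Non-degeneracy]
\label{nondeg}
Every patch is non-degenerate.
\end{assumption}

\begin{definition}[Quasi connected]
The correspondence graph $\Gamma$ has a vertex for each node and for each patch, and joins every patch to the nodes in it. It is quasi $k$-connected if every two distinct patch vertices are joined by at least $k$ paths, no two of which pass through the same node. The paths may share patch vertices.
\end{definition}

\begin{theorem}[Necessary condition, \cite{SJC2017}]
\label{main}
The correspondence graph of a rigid configuration in $\R^d$ that satisfies Assumption \ref{nondeg} is quasi $(d+1)$-connected.
\end{theorem}

We note that \cite[Definition II.6]{SJC2017} also asks that the count $k$ be exact for some pair of patches. In that terminology, the conclusion reads ``quasi $k$-connected for some $k \geq d+1$''. This is the statement proved in \cite{SJC2017}, and our convention agrees with \cite[Definition 4.1]{SC2019}. Equality need not hold: if $M=1$, $\cC_1=\cN$, and $\cA$ is a non-degenerate set of $d+2$ anchors, then the configuration is rigid and $k=d+2$.

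\section{Reflection}
\label{Refl}

Rigidity is used only through the following observation.

\begin{proposition}[No fold]
\label{fold}
Let the configuration be rigid. Suppose that $\cN = X \cup Y$, where $X$ and $Y$ are non-degenerate, and that every patch is contained in $X$ or in $Y$. Then $|X \cap Y| \geq d+1$.
\end{proposition}

\begin{proof}
Otherwise, the locations of $X \cap Y$ lie in a hyperplane. Let $\rho$ be the reflection in it. Since the anchors form a patch, we may assume by symmetry that $\cA \subseteq Y$. Set
\begin{equation}
\label{folded}
\x_v=\rho(\bar{\x}_v) \quad (v \in X), \qquad \x_v=\bar{\x}_v \quad (v \in Y).
\end{equation}
The two rules agree on $X \cap Y$, and no anchor moves. Take $\cQ_i=\rho \circ \cR_i$ if $\cC_i \subseteq X$, and $\cQ_i=\cR_i$ otherwise. By \eqref{truth}, this solves Problem \ref{reg}. Hence a single rigid transform $\cR$ agrees with $\rho$ on the locations of $X$, and with the identity on those of $Y$. As both sets are non-degenerate, $\rho=\cR=\mathrm{id}$, which is absurd.
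\end{proof}

\section{Matching}
\label{Match}

For nodes $v$ and $w$, write $v \sim w$ if $v=w$ or some patch contains both.

\begin{proposition}[Successor map]
\label{succ}
Let the configuration be rigid, and let $A$ and $B$ be non-degenerate sets of $d+1$ nodes each, possibly overlapping. Then there is a bijection $f : \cN \setminus B \to \cN \setminus A$ such that $v \sim f(v)$ for all $v \in \cN \setminus B$.
\end{proposition}

\begin{proof}
Among all bijections $f : \cN \setminus B \to \cN \setminus A$, choose one for which $v \sim f(v)$ holds for the most nodes $v$. Suppose that $u \not\sim f(u)$ for some $u$.

For $v,w \in \cN \setminus B$, draw an arrow $v \to w$ whenever $v \sim f(w)$. No directed cycle passes through $u$. Otherwise, giving $v$ the value $f(w)$ for each arrow $v \to w$ of the cycle would yield a better bijection: the relation would now hold on the whole cycle, including at $u$, and no other value would change.

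Let $U \subseteq \cN \setminus B$ consist of $u$ and all nodes reachable from $u$ along arrows, and put
\begin{equation*}
X = A \cup f(U \setminus \{u\}), \qquad Y = \cN \setminus U.
\end{equation*}
If $v \in U$ and $v \sim z$, then $z \in X$. Indeed, either $z \in A$, or $z=f(w)$ with $v \to w$. In the latter case $w \in U$, and $w \neq u$ because $u$ lies on no cycle. Thus $X$ contains $U$ and every patch that meets $U$, while $Y$ contains all other patches. The sets $X \supseteq A$ and $Y \supseteq B$ are non-degenerate and cover $\cN$. But
\begin{equation*}
|X \cap Y| = |X|-|U| = (d+1)+(|U|-1)-|U| = d,
\end{equation*}
contradicting Proposition \ref{fold}.
\end{proof}

It remains to iterate $f$.

\begin{proof}[Proof of Theorem \ref{main}]
Given patches $\cC_s$ and $\cC_t$ with $s \neq t$, choose non-degenerate sets $A \subseteq \cC_s$ and $B \subseteq \cC_t$ of size $d+1$, and take $f$ from Proposition \ref{succ}. For each $a \in A$, follow the sequence $a, f(a), f^2(a),\ldots$, stopping as soon as a term lies in $B$.

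No node occurs twice in these sequences taken together. For if $f^i(a)=f^j(a')$ with $i \geq j$, then $f^{i-j}(a)=a'$ by injectivity; since $f$ takes no value in $A$, we get $i=j$ and $a=a'$. As $\cN$ is finite, each sequence therefore ends in $B$.

Consecutive terms are distinct and related by $\sim$, so they share a patch. Insert such a patch between them, and put $\cC_s$ at the beginning and $\cC_t$ at the end. This gives $d+1$ walks in $\Gamma$, no two with a common node, and each contains a path from $\cC_s$ to $\cC_t$.
\end{proof}

As an illustration, take $d=2$ and the anchorless patches $\cC_1=\{1,2,3\}$, $\cC_2=\{1,4,5\}$ and $\cC_3=\{2,3,4,5\}$ of \cite[Fig.~6]{SC2019}, with $A=\cC_1$ and $B=\cC_2$. The bijection $f(2)=4$, $f(3)=5$ gives the sequences $(1)$, $(2,4)$ and $(3,5)$, and hence three paths. If node $3$ is removed from $\cC_3$, then $f$ is still optimal but $3 \not\sim f(3)$. The proof then returns $U=\{3\}$ and $X \cap Y=\{1,2\}$, that is, it finds the flip of node $3$ across the line through nodes $1$ and $2$.

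Notice that Assumption \ref{nondeg} was needed only for $\cC_s$ and $\cC_t$. It can be relaxed for these too (see the supplementary section).

\begin{theorem}[Degenerate patches]
\label{ext}
Consider any rigid configuration in $\R^d$, and let $1 \leq r \leq d+1$. If two distinct patches each contain $r$ nodes with affinely independent locations, then they are joined by $r$ paths in $\Gamma$, no two with a common node.
\end{theorem}

\section{Conclusion}
\label{Concl}

We showed that the necessary condition of \cite{SJC2017} follows from one reflection and one extremal bijection. For any two patches, the bijection yields either $d+1$ disjoint paths or an explicit second solution of the registration problem. We did not address sufficiency, which was conjectured in \cite{SJC2017}. For generic locations, Singh and Chaudhury \cite{SC2019} proved it for $d=2$ and disproved it for $d \geq 3$.

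\section{Supplementary}

\subsection{Proof of Theorem \ref{ext}}

We first show that, if $X$ and $Y$ in Proposition \ref{fold} are only assumed to contain $r$ affinely independent nodes each, then $|X \cap Y| \geq r$.

Suppose that $|X \cap Y|<r$, and let $L$ be the affine span of the locations of $X \cap Y$. Then there are $a \in X$ and $b \in Y$ with $\bar{\x}_a,\bar{\x}_b \notin L$. Some hyperplane contains $L$ and misses both points. This is clear if $L$ is empty. If not, take affine functions $\phi$ and $\psi$ that vanish on $L$, with $\phi(\bar{\x}_a) \neq 0$ and $\psi(\bar{\x}_b) \neq 0$. One of $\phi$, $\psi$ and $\phi+\psi$ is nonzero at both points, and we use its zero set.

Let $\rho$ be the reflection in this hyperplane and $h$ the signed distance to it. As before, \eqref{folded} gives a solution of Problem \ref{reg}. However,
\begin{equation*}
\lVert \x_a-\x_b \rVert^2 - \lVert \bar{\x}_a-\bar{\x}_b \rVert^2 = 4\,h(\bar{\x}_a)\,h(\bar{\x}_b) \neq 0,
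\end{equation*}
which contradicts rigidity.

Now let $A$ and $B$ be sets of $r$ affinely independent nodes in the two patches, and repeat the two proofs of Section \ref{Match}. The count in Proposition \ref{succ} becomes $|X \cap Y|=r-1$, which we have just excluded. So the bijection exists, and iterating it gives the $r$ paths. \qed

\end{document}
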